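# Simultaneous Gaussian inference for extreme Wang distortion risk measures of very heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Methni and Stupfler (2018) estimate an extreme Wang distortion risk measure from the $k$ largest observations, after trimming or winsorising the top $m=o(k)$. Their central limit theorems concern finitely many distortions, restrict the growth of $m$, and exclude very heavy tails. We keep their assumptions of independence, second-order regular variation, controlled bias and $\sqrt k$-consistent tail index estimation. We show that, if $m\to\infty$, their corrected estimators admit a Gaussian approximation that holds simultaneously over all distortions satisfying their consistency condition with a common exponent $\eta>0$ and a common bound. The approximation is also uniform over trimming schemes. In the very heavy-tailed range $\eta<1/2$, the condition $m\to\infty$ is necessary. In that range, for $m\ge1$, the largest Studentised error minus $\sqrt{\log(k/m)/2}$ converges to $\mathcal N(0,3/4)$, and its joint limit with the smallest error is explicit. This yields confidence bands with asymptotically exact coverage. For a negative second-order parameter, we also find exactly how much trimming makes the limit theorem for the extrapolated estimators hold uniformly in that range.

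**AMS Subject Classifications:** 62G15, 62G20, 62G30, 62G32.

**Keywords:** concave majorant, heavy-tailed distribution, simultaneous confidence band, trimming, Wang distortion risk measure, winsorising.

## 1 Introduction

The risk carried by the tail of a loss distribution is commonly summarised by a weighted average of high quantiles. Such averages are the distortion risk measures (DRMs) of Wang (1996), and they include the Value-at-Risk and the Tail-Value-at-Risk. The weights are given by a distortion function, which expresses an attitude to risk and is not determined by the data. Analysts therefore compare many distortions on the same sample, and need error statements that hold for all of them at once.

El Methni and Stupfler (2017) introduced extreme versions of Wang DRMs and studied their plug-in estimators. These estimators are unstable when the tail is very heavy. El Methni and Stupfler (2018), hereafter ES, proposed to trim or winsorise the largest observations and to compensate by a multiplicative correction. Their theory leaves three gaps. First, asymptotic normality requires an integrability condition that excludes the very heavy tails for which the method was designed. For the Tail-Value-at-Risk, the tail index must be less than $1/2$, whereas consistency only needs it to be less than $1$. Second, so few observations may be removed that the correction is asymptotically negligible. Third, the distortions are finite in number, and both they and the trimming level must be chosen in advance.

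Several related results are available for a single statistic. Limit laws of extreme sums and of linear combinations of order statistics are given by Csörgő et al. (1991), Viharos (1991) and Mason and Shorack (1992). Gaussian inference under infinite variance, obtained by replacing the top of the sample with a fitted tail, appears in Peng (2001), Necir and Meraghni (2009) and Hill (2015), at a fixed level of risk. At extreme levels, Daouia et al. (2025) treat the Expected Shortfall under a finite first tail moment, and Daouia et al. (2026) treat its empirical estimator for heterogeneous data. We know of no result that is simultaneous over distortions in the very heavy-tailed range.

This paper closes the three gaps. The class of distortions considered is so large that the supremum of the Studentised errors diverges, so there is no functional central limit theorem. Nevertheless, one Brownian motion approximates all these errors uniformly. Their supremum is then a functional of a concave majorant, and its fluctuations are Gaussian.

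The method draws on earlier ideas. Maximising a Studentised error over a linear space or a cone goes back to Scheffé (1953) and Bohrer (1967). Our bound on the tail quantile process is a weighted approximation in the style of Csörgő et al. (1986). The one-sided part of our Brownian limit theorem is a close relative of results of Groeneboom (1983) and Groeneboom and Pyke (1983). We have not seen the covariance between the two sides computed before.

Section 2 recalls the estimators. Section 3 states the results, first at intermediate and then at extreme levels. Section 4 works out the Tail-Value-at-Risk, and Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2 Extreme Wang DRMs

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ with quantile function $q$. Denote their order statistics by $X_{1,n}\le\dots\le X_{n,n}$, and put $U(t)=q(1-1/t)$. A distortion function $g$ is the distribution function of a probability measure $dg$ on $(0,1]$. For $a>0$, the extreme Wang DRM of $X^a$ at level $\beta$ is
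$$R_{g,\beta}(X^a)=\int_0^1 q(1-(1-\beta)s)^a\,dg(s).$$

Fix levels $\beta_n$ and set $k=n(1-\beta_n)$. A *scheme* with *trimming number* $\mu\in[0,k)$ is a nondecreasing function $\varphi:[0,1]\to[0,1]$ such that
$$\varphi(0)=\mu/k\qquad\text{and}\qquad s\le\varphi(s)\le s+\mu/k .$$
These are the functions $(1-\psi)/(1-\beta_n)$ with $\psi$ in the class $\mathcal F(\beta_n,1-\mu/n)$ of ES. Trimming corresponds to $\varphi(s)=\mu/k+(1-\mu/k)s$, and winsorising to $\varphi(s)=\max(s,\mu/k)$.

For $\theta=(g,a,\varphi)$, the target and its trimmed version are
$$R_n(\theta)=R_{g,\beta_n}(X^a),\qquad R^\circ_n(\theta)=\int_0^1U\Big(\frac{n}{k\varphi(s)}\Big)^a dg(s).$$
Given an estimator $\widehat\gamma_n$ of the tail index, the uncorrected and corrected estimators of ES are
$$\widehat R_n(\theta)=\int_0^1X^a_{n-\lfloor k\varphi(s)\rfloor,n}\,dg(s),\qquad \widetilde R_n(\theta)=\widehat R_n(\theta)\,\frac{\int_0^1s^{-a\widehat\gamma_n}dg(s)}{\int_0^1\varphi(s)^{-a\widehat\gamma_n}dg(s)} .$$

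We work under the following assumption, all of whose parts are taken from ES.

**Condition (H).** There are $\gamma>0$, $\rho\le0$ and a measurable function $A$ of constant sign, tending to $0$, such that for all $x>0$,
$$\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{U(tx)}{U(t)}-x^\gamma\Big)=x^\gamma\frac{x^\rho-1}{\rho},$$
where the last fraction means $\log x$ if $\rho=0$. Moreover,
$$k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,A(n/k)=O(1),\qquad \sqrt k(\widehat\gamma_n-\gamma)=O_{\mathbb P}(1).$$

ES prove consistency when the trimming number is $o(k)$ and
$$\int_0^1s^{-a\gamma-\eta}dg(s)<\infty \tag{1}$$
for some $\eta>0$. For asymptotic normality they require (1) with $\eta>1/2$, and a trimming number $m$ such that
$$\sqrt m\,(m/k)^\varepsilon\to0\quad\text{for some }\varepsilon\in(0,\min(1/2,\eta-1/2)). \tag{2}$$
For finitely many pairs $(g_j,a_j)$, the relative errors multiplied by $\sqrt k$ then converge to $\mathcal N(0,V)$, where
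$$V_{i,j}=a_ia_j\gamma^2\,\frac{\iint\min(s,t)\,s^{-a_i\gamma-1}t^{-a_j\gamma-1}dg_i(s)dg_j(t)}{\int s^{-a_i\gamma}dg_i(s)\int t^{-a_j\gamma}dg_j(t)} .$$

## 3 Simultaneous extreme Wang DRM estimation

### 3.1 Classes of distortions and standard errors

Fix $0<a_-\le a_+$ and sequences $0\le m\le\overline m=o(k)$. Let $\Theta_n$ be the set of triples $\theta=(g,a,\varphi)$ in which $g$ is any distortion function, $a\in[a_-,a_+]$, and $\varphi$ is any scheme with trimming number in $[m,\overline m]$. For fixed $\eta>0$ and $K>1$, put
$$\Theta_n(\eta,K)=\Big\{\theta\in\Theta_n:\ \int_0^1s^{-a\gamma-\eta}dg(s)\le K\Big\}.$$

Write $p=a\gamma$ throughout. Let $\nu_\theta$ be the image under $\varphi$ of the measure $\varphi^{-p-1}dg$, and for a measure $\nu$ on $(0,\infty)$ set
$$\|\nu\|^2=\iint\min(u,v)\,d\nu(u)\,d\nu(v).$$
Since $uv\le\min(u,v)\le\sqrt{uv}$ on $(0,1]^2$ and $\varphi(s)\ge s$,
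$$1\le\int\varphi^{-p}dg\le\|\nu_\theta\|\le\int\sqrt u\,d\nu_\theta,\qquad\text{and}\qquad\int u^{1-\eta}d\nu_\theta\le K\ \text{ on }\Theta_n(\eta,K). \tag{3}$$

The relative standard error is
$$\sigma_n(\theta)=\frac{p\,\|\nu_\theta\|}{\sqrt k\int\varphi^{-p}dg}.$$
Its estimator $\widehat\sigma_n(\theta)$ is obtained by replacing $\gamma$ with $\widehat\gamma_n$ everywhere. The Studentised errors are
$$\widehat Z_n=\frac{\widehat R_n/R_n^\circ-1}{\widehat\sigma_n},\qquad\widetilde Z_n=\frac{\widetilde R_n/R_n-1}{\widehat\sigma_n}.$$
The second is centred at the true risk measure. For a standard Brownian motion $W_n$, define
$$G_n(\theta)=\frac{1}{\|\nu_\theta\|}\int W_n\,d\nu_\theta .$$
This is a Gaussian process with standard normal margins. Statements about suprema are understood in outer probability where necessary.

### 3.2 First step of improvement: one approximation for all distortions

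**Theorem 1.** *Assume (H). The samples and standard Brownian motions $W_n$ can be constructed on one probability space so that the following hold.*

*(i) If $m\to\infty$, then $\sup_{\Theta_n}|\widehat Z_n-G_n|\xrightarrow{\mathbb P}0$.*

*(ii) If $m\to\infty$ or $\eta>1/2$, then*
$$\sup_{\Theta_n(\eta,K)}\big(|\widehat Z_n-G_n|+|\widetilde Z_n-G_n|\big)\xrightarrow{\mathbb P}0 .$$

*(iii) If $\eta\le1/2$ and $m\not\to\infty$, there is a deterministic sequence $\theta_n\in\Theta_n(\eta,K)$ such that $\widetilde Z_n(\theta_n)$ does not converge in distribution to $\mathcal N(0,1)$.*

Part (i) involves no integrability condition. Parts (ii) and (iii) together give a necessary and sufficient condition.

The case $\eta>1/2$ contains the limit law in Theorem 2(ii) of ES, without condition (2). It also gives their Theorem 1(ii), since (2) implies $R_n^\circ/R_n=1+o(k^{-1/2})$ by their Lemma 3. That case is within reach of the approximation of Drees (1998), which ES use. The case $\eta\le1/2$ needs a finer bound.

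For fixed distortions, the theorem shows that the consistency condition is enough for Gaussian inference.

**Corollary 1.** *Assume (H). Let $(g_j,a_j)$, $1\le j\le d$, satisfy (1) for some $\eta>0$. Let $\varphi_n$ be schemes with trimming number $m\to\infty$, $m=o(k)$, and put $\theta_{j,n}=(g_j,a_j,\varphi_n)$.*

*(i) For each $j$, $\widetilde Z_n(\theta_{j,n})\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If every $V_{j,j}$ is finite, then $\sqrt k\big(\widetilde R_n(\theta_{j,n})/R_n(\theta_{j,n})-1\big)_{j\le d}\xrightarrow{d}\mathcal N(0,V)$. If $V_{j,j}=\infty$, the absolute value of the $j$th coordinate tends to infinity in probability.*

### 3.3 Second step of improvement: the largest error

Put $L=\log(k/m)$ and $S_n^\pm=\sup_{\Theta_n(\eta,K)}(\pm\widetilde Z_n)$. Define
$$\Sigma=\begin{pmatrix}3/4&\kappa\\ \kappa&3/4\end{pmatrix},\qquad\kappa=\frac12\Big(\sum_{j\ge2}\frac1{j^2}\log\frac{j^2}{j^2-1}-\log2-\frac{\pi^2}3+3\Big)=-0.445\ldots$$

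**Theorem 2.** *Assume (H) and $m\ge1$.*

*(i) If $\eta<1/2$, then*
$$\big(S_n^+-\sqrt{L/2},\ S_n^--\sqrt{L/2}\big)\xrightarrow{d}\mathcal N(0,\Sigma).$$

*(ii) If $\eta=1/2$, there are constants $0<c<C$ such that $\mathbb P\big(c\le S_n^\pm/\sqrt{\log L}\le C\big)\to1$.*

*(iii) If $\eta>1/2$, then $S_n^\pm=O_{\mathbb P}(1)$.*

*The same conclusions hold if the suprema are taken over $g$ alone, for a fixed $a$ and a given sequence of continuous schemes with trimming number $m$.*

The limit in (i) does not depend on the distribution of $X$, on the estimator $\widehat\gamma_n$, or on $\eta$ and $K$. It holds even for bounded $m$, when some individual errors are not asymptotically Gaussian. The last sentence of the theorem shows that, once all distortions are covered, covering all powers and schemes costs nothing more asymptotically.

**Corollary 2.** *Assume (H), $m\ge1$ and $\eta<1/2$. For $\alpha\in(0,1)$, let $z_\alpha$ be the upper $\alpha$-quantile of the larger coordinate of $\mathcal N(0,\Sigma)$, and put $c_n=\sqrt{L/2}+z_\alpha$. Then $c_n\sup_{\Theta_n(\eta,K)}\widehat\sigma_n\xrightarrow{\mathbb P}0$, and*
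$$\mathbb P\left(\frac{\widetilde R_n(\theta)}{1+c_n\widehat\sigma_n(\theta)}\le R_n(\theta)\le\frac{\widetilde R_n(\theta)}{1-c_n\widehat\sigma_n(\theta)}\ \text{ for all }\theta\in\Theta_n(\eta,K)\right)\to1-\alpha .$$

The band is computed without knowing $\eta$ or $K$, and without estimating $\rho$ or $A$. If the distortion, the power and the trimming level are selected from the data by any rule with values in $\Theta_n(\eta,K)$, the resulting interval has asymptotic coverage at least $1-\alpha$.

### 3.4 Final step: extrapolation to extreme levels

Let $\delta_n\to1$ and $d_n=(1-\beta_n)/(1-\delta_n)$. Following Weissman (1978), ES estimate $R_{g,\delta_n}(X^a)$ by $\widetilde R_n^W(\theta)=d_n^{a\widehat\gamma_n}\widetilde R_n(\theta)$.

**Theorem 3.** *Assume (H) with $\rho<0$. Let $m\ge1$, $\eta<1/2$, $d_n\to\infty$ and $\log d_n=o(\sqrt k)$. Then*
$$\sup_{\theta\in\Theta_n(\eta,K)}\left|\frac{\sqrt k}{\log d_n}\Big(\frac{\widetilde R^W_n(\theta)}{R_{g,\delta_n}(X^a)}-1\Big)-a\sqrt k(\widehat\gamma_n-\gamma)\right|\xrightarrow{\mathbb P}0$$
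*if and only if $(k/m)^{1/2-\eta}=o(\log d_n)$.*

The choice $m=k/\log^2d_n$ meets this condition for every $\eta\in(0,1/2)$. With this choice, the limit law in Theorem 3 of ES extends to every DRM satisfying the consistency condition (1).

## 4 Example: the Tail-Value-at-Risk

Assume (H) with $1/2<\gamma<1$. This range contains the estimate $0.697$ that ES obtain for their fire insurance data, and their central limit theorems do not cover it. Take $g(s)=s$, $a=1$, and a trimming number $m\to\infty$ with $b=m/k\to0$.

Under trimming, $\nu_\theta$ has density $u^{-\gamma-1}/(1-b)$ on $[b,1]$. Under winsorising, it has density $u^{-\gamma-1}$ there, plus an atom of mass $b^{-\gamma}$ at $b$. The formula $\|\nu\|^2=\int_0^1\nu([x,1])^2dx$ gives $\|\nu_\theta\|^2\sim w\,b^{1-2\gamma}$, with
$$w_{\rm Trim}=\frac{2}{\gamma(2\gamma-1)},\qquad w_{\rm Wins}=\frac{2\gamma+3}{2\gamma-1}.$$
By Corollary 1,
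$$\sqrt k\,\Big(\frac mk\Big)^{\gamma-1/2}\Big(\frac{\widetilde R_n}{R_n}-1\Big)\xrightarrow{d}\mathcal N\big(0,\gamma^2(1-\gamma)^2w\big).$$

Removing more observations thus improves the rate. At equal $m$, winsorising has the larger asymptotic variance, by the factor $\gamma(2\gamma+3)/2\in(1,5/2)$. The correction factor differs from $1$ by an amount of order $b^{1-\gamma}$, that is, of order $\sqrt m$ standard errors. It is therefore indispensable in this range.

## 5 Discussion

The results are asymptotic, and no simulation study is offered. The convergence in Theorem 2 is governed by $\log(k/m)$ and may be slow. In Corollary 2, one may replace $c_n$ with the upper $\alpha$-quantile of $\max_\pm N_{[1,k/m]}(\pm W)$, defined in Appendix A. This quantile can be simulated, and it equals $c_n+o(1)$ by Lemma 2.

The necessity statements concern the estimators of ES, and no optimality among all estimators is claimed. In particular, a full Pareto fit above $X_{n-\lfloor k\rfloor,n}$ attains the rate $\sqrt k$ under (H) and (1). It generally carries an asymptotic bias, which the estimators in Theorem 1 do not. Extensions to dependent data, and the analogue of Theorem 2 for concave distortions only, are left open.

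## Appendix A: Preliminary results and their proofs

For a compact interval $I\subset(0,\infty)$ and a bounded Borel function $f$ on $I$, define
$$N_I(f)=\sup_\nu\frac{(\int f\,d\nu)_+}{\|\nu\|},$$
where the supremum is over nonzero finite positive measures on $I$. The functional $N_I$ is monotone and sublinear in $f$. Part (iii) of the first lemma is a form of the classical description of isotonic projections by concave majorants.

**Lemma 1.** *(i) If $I=I_1\cup I_2$, then $N_I(f)^2\le N_{I_1}(f)^2+N_{I_2}(f)^2$.*

*(ii) $N_I(f)\le(\min I)^{-1/2}\sup_I|f|$.*

*(iii) If $f$ is continuous, then*
$$N_I(f)^2=2\int_0^\infty\max_{t\in I}\,(f(t)-\lambda t)_+\,d\lambda .$$
*Let $t^*(\lambda)$ be the largest maximiser of $f(t)-\lambda t$ on $I$. Let $\nu^*$ be the image under $t^*$ of Lebesgue measure on the set of $\lambda>0$ where this maximum is positive. Then $\int f\,d\nu^*=\|\nu^*\|^2=N_I(f)^2$.*

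**Proof of Lemma 1.** For (i), write $\nu=\nu_1+\nu_2$ with $\nu_i$ carried by $I_i$. The kernel $\min(u,v)$ is nonnegative, so $\|\nu\|^2\ge\|\nu_1\|^2+\|\nu_2\|^2$, and the Cauchy–Schwarz inequality gives the claim. Part (ii) follows from $\|\nu\|^2\ge\nu(I)^2\min I$.

For (iii), a measure $\nu$ of mass $\Lambda$ is the image of Lebesgue measure under a nonincreasing map $t:(0,\Lambda)\to I$. Then $\|\nu\|^2=2\int_0^\Lambda\lambda t(\lambda)d\lambda$, so
$$2\int f\,d\nu-\|\nu\|^2=2\int_0^\Lambda\{f(t(\lambda))-\lambda t(\lambda)\}\,d\lambda .$$
The map $t^*$ is nonincreasing, and the maximum is positive exactly when $\lambda<\max_I f(t)/t$. The right-hand side is therefore maximised by $\nu^*$, where it equals the stated integral. Maximising the left-hand side first over multiples of $\nu$ shows that its maximum is $N_I(f)^2$, and that $\int f\,d\nu^*=\|\nu^*\|^2$. ∎

The second lemma produces the constants in Theorem 2. By scaling, it applies to any interval whose endpoints have ratio $r$.

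**Lemma 2.** *If $W$ is a standard Brownian motion, then as $r\to\infty$,*
$$\Big(N_{[1,r]}(W)-\sqrt{\tfrac12\log r},\ \ N_{[1,r]}(-W)-\sqrt{\tfrac12\log r}\Big)\xrightarrow{d}\mathcal N(0,\Sigma).$$

**Proof of Lemma 2.** *Step 1: reduction to a stationary process.* Put $M^\pm(\lambda)=\sup_{t\ge0}(\pm W(t)-\lambda t)$. This variable is exponential with mean $1/(2\lambda)$. The maximal inequality for the supermartingale $e^{\lambda(W(t)-\lambda t)}$ gives
$$\mathbb P\Big(\sup_{t\ge t_0}(W(t)-\lambda t)\ge x\Big)\le e^{-\lambda x-\lambda^2t_0/2},\qquad x\ge0. \tag{4}$$
Let $M_r(\lambda)=\max_{[1,r]}(W(t)-\lambda t)_+$. We have $\mathbb EM_r(\lambda)\le\sqrt r$, which we use for $\lambda<r^{-1/2}$. By (4) we have $\mathbb EM_r(\lambda)\le\lambda^{-1}e^{-\lambda^2/2}$, which we use for $\lambda>1$. For the remaining $\lambda$,
$$0\le M^+(\lambda)-M_r(\lambda)\le\sup_{t\le1}W(t)+\sup_{t\ge r}(W(t)-\lambda t)_+,$$
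and the right-hand side has mean at most $1+\lambda^{-1}e^{-\lambda^2r/2}$. The integrals of these three bounds over their ranges are bounded in $r$. The same holds for $-W$. With $T=\frac12\log r$, Lemma 1(iii) yields
$$N_{[1,r]}(\pm W)^2=2\int_0^T\Xi^\pm(v)\,dv+O_{\mathbb P}(1),\qquad\Xi^\pm(v)=e^{-v}M^\pm(e^{-v}). \tag{5}$$
By Brownian scaling, $(\Xi^+,\Xi^-)$ is stationary, and both components have mean $1/2$.

*Step 2: the central limit theorem.* We use Theorem 21.1 of Billingsley (1968) in the following form. Let $\zeta_j$ be a fixed square-integrable function of the $j$th shift of a two-sided i.i.d. sequence. Suppose that $\zeta_0$ can be approximated by functions of the coordinates $-l,\dots,l$, with $L^2$ errors summable in $l$. Then $(\zeta_j)$ satisfies the central limit theorem with variance $\sum_{j\in\mathbb Z}\operatorname{Cov}(\zeta_0,\zeta_j)$.

Take the i.i.d. paths $\big(e^{-j}\{W(e^{2j}t)-W(e^{2j})\}\big)_{1\le t\le e^2}$, $j\in\mathbb Z$. Let $\zeta_j$ be a linear combination of $\int_j^{j+1}\Xi^+$ and $\int_j^{j+1}\Xi^-$. With $B(t)=W(t)-t$ and $0<\varepsilon<1$,
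$$\Big|\Xi^+(0)-\sup_{\varepsilon\le t\le1/\varepsilon}\{B(t)-B(\varepsilon)\}\Big|\le\sup_{t\le\varepsilon}|B(t)|+\sup_{t\ge1/\varepsilon}B(t)_+ .$$
By (4), the right-hand side has $L^2$ norm $O(\sqrt\varepsilon)$. By scaling and symmetry, the approximation errors therefore decay geometrically in $l$.

It follows that the pair $T^{-1/2}\int_0^T(\Xi^\pm-\frac12)$ is asymptotically centred normal, with variances $\kappa_+$ and covariance $\kappa_-$, where
$$\kappa_\pm=\int_{\mathbb R}\operatorname{Cov}(\Xi^+(0),\Xi^\pm(v))\,dv=\int_0^\infty C_\pm(u)\,du,\qquad C_\pm(u)=\operatorname{Cov}(M^+(1),M^\pm(u)).$$
By (5) and the delta method, the pair in the lemma has the same limit. It remains to compute $\kappa_\pm$.

*Step 3: the variance.* Let $\tau(\lambda)$ be the last time at which $W(t)-\lambda t$ attains its maximum. Then $M^+(\lambda)=\int_\lambda^\infty\tau(x)dx$, and $\tau(1)$ has a finite variance $v_0$ by (4). Groeneboom (1983) proved that $x\mapsto\tau(1/x)$, started from $0$, has independent increments. By scaling,
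$$\operatorname{Cov}(\tau(x),\tau(y))=v_0\max(x,y)^{-4}.$$
Integrating gives $C_+(u)=v_0(2u-1)/(3u^3)$ for $u\ge1$. Since $C_+(1)=1/4$, we get $v_0=3/4$. Scaling also gives $C_+(u)=u^{-2}C_+(1/u)$. Hence
$$\kappa_+=2\int_1^\infty\frac{2u-1}{4u^3}\,du=\frac34 .$$

*Step 4: the covariance.* Put $\ell_j=j+1+ju$ and $\ell'_j=j+(j+1)u$ for $j\ge0$. Doob (1949) computed the probability that $W$ crosses at least one of the lines $x+t$ and $-y-ut$, for $x,y>0$. Subtracting it from $e^{-2x}+e^{-2uy}$, his formula reads
$$\begin{aligned}\mathbb P(M^+(1)>x,\ M^-(u)>y)=\sum_{j\ge1}\Big[&e^{-2j(\ell_{j-1}x+\ell_jy)}+e^{-2j(\ell'_jx+\ell'_{j-1}y)}\\&-e^{-2\ell_j((j+1)x+jy)}-e^{-2\ell'_j(jx+(j+1)y)}\Big].\end{aligned}$$
Integrating over $x,y>0$ and subtracting the product of the means gives
$$4C_-(u)=\sum_{j\ge1}\Big[\frac1{j^2}\Big(\frac1{\ell_{j-1}\ell_j}+\frac1{\ell'_{j-1}\ell'_j}\Big)-\frac{\ell_j^{-2}+(\ell'_j)^{-2}}{j(j+1)}\Big]-\frac1u .$$
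We now integrate over $u\in(0,\infty)$.

- Each of $\ell_j^{-2}$ and $(\ell_j')^{-2}$ has integral $1/(j(j+1))$.
- For $j\ge2$, each of $1/(\ell_{j-1}\ell_j)$ and $1/(\ell'_{j-1}\ell'_j)$ has integral $\log(j^2/(j^2-1))$.
- For $j=1$, these last two terms and $-1/u$ add up to $1/(2+u)-2/(1+2u)$, whose integral is $-2\log2$.

The resulting series converge absolutely, which justifies the termwise integrations. Since $\sum_{j\ge1}j^{-2}(j+1)^{-2}=\pi^2/3-3$, we obtain $\kappa_-=\kappa$. ∎

From now on (H) is assumed. Order symbols are uniform in $a\in[a_-,a_+]$, and in $u$ and $\theta$ over the stated ranges. Put
$$\chi_n(u)=u^\gamma\,\frac{U(n/(ku))}{U(n/k)},\qquad h(u)=\frac{u^{-\rho}-1}{\rho}\in[0,\log(1/u)],\qquad 0<u\le1 .$$
By Theorems 2.3.3 and 2.3.9 of de Haan and Ferreira (2006), $|A|$ is regularly varying with index $\rho$, and there is $A_0\sim A$ with the following property. For each $\varepsilon>0$, once $t$ and $tx$ are large enough,
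$$\Big|\frac{U(tx)/U(t)-x^\gamma}{A_0(t)}-x^\gamma\frac{x^\rho-1}\rho\Big|\le\varepsilon x^{\gamma+\rho}\max(x^\varepsilon,x^{-\varepsilon}). \tag{6}$$
Consequently, for each $\varepsilon>0$,
$$\chi_n(u)^a=1+aA(n/k)\{h(u)+o(u^{-\varepsilon})\},\qquad0<u\le1 . \tag{7}$$
For $a=1$ this follows directly from (6). For general $a$, use Taylor's formula and the Potter bounds $u^{\varepsilon'}/2\le\chi_n(u)\le2u^{-\varepsilon'}$, with $\varepsilon'$ small. In particular, $\chi_n^a=1+O(k^{-3/8})$ on $[1/k,1]$.

The third lemma approximates the tail quantile process
$$Y_{n,a}(u)=\frac{\sqrt k\,u^{p+1}}{p\,U(n/k)^a}\Big(X^a_{n-\lfloor ku\rfloor,n}-U(n/(ku))^a\Big),\qquad0<u\le1 .$$
Let $\Gamma_i$ be the partial sums of independent standard exponential variables. By Komlós et al. (1976), they can be constructed together with a Brownian motion $W$ so that $\Gamma_i=i-W(i)+O(\log 2i)$ almost surely. We take $X_{n-i+1,n}=U(\Gamma_{n+1}/\Gamma_i)$, recover the sample by an independent random permutation, and set $W_n(u)=W(ku)/\sqrt k$.

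**Lemma 3.** *(i) For $1/k\le u\le1$,*
$$u^{-1/2}|Y_{n,a}(u)-W_n(u)|\le o_{\mathbb P}(1)\,u^{1/4}+O_{\mathbb P}(1)\,(ku)^{-1/4}.$$

*(ii) For any sequence $J\in[1,k)$, $\ N_{[J/k,1]}(|Y_{n,a}-W_n|)=o_{\mathbb P}(1)+O_{\mathbb P}(J^{-1/4})$.*

*(iii) For each $\varepsilon>0$, $\ |Y_{n,a}(u)|+|W_n(u)|=O_{\mathbb P}(u^{1/2-\varepsilon})$ on $(0,1]$.*

*(iv) For bounded $x\ge1$, $\ (x/k)^{-1/2}Y_{n,a}(x/k)=p^{-1}\sqrt x\,\{(x/\Gamma_{\lfloor x\rfloor+1})^p-1\}+o_{\mathbb P}(1)$.*

**Proof of Lemma 3.** Let $x=ku\in[1,k]$ and $\xi=n\Gamma_{\lfloor x\rfloor+1}/(x\Gamma_{n+1})$. Then
$$u^{-1/2}Y_{n,a}(u)=\chi_n(u)^a\,\frac{\sqrt x}{p}\Big(\frac{U(n/(x\xi))^a}{U(n/x)^a}-1\Big). \tag{8}$$
Regular variation of $U$ now gives (iv).

By the strong law of large numbers, $\log\xi=O_{\mathbb P}(1)$ uniformly in $x$. Almost surely, $W(\lfloor x\rfloor+1)-W(x)=O(\log2x)$ and $W(x)^2=O(x\log2x)$. Also $\Gamma_{n+1}/n=1+O_{\mathbb P}(n^{-1/2})$. Hence $\xi-1=O_{\mathbb P}(x^{-1/4})$, and by Taylor's formula
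$$\xi^{-p}-1=p\,\frac{W(x)}x+O_{\mathbb P}\Big(\frac{\log2x}x+\frac1{\sqrt n}\Big).$$
By (6),
$$\frac{U(n/(x\xi))^a}{U(n/x)^a}=\xi^{-p}+|A(n/x)|\,\{O_{\mathbb P}(|\xi-1|)+o_{\mathbb P}(1)\}.$$
The Potter bounds for $|A|$ and (H) give $\sqrt x\,|A(n/x)|=O(u^{1/4})$. Moreover $\sqrt{x/n}=o(u^{1/4})$. The right-hand side of (8) is therefore
$$\chi_n(u)^a\big\{W(x)/\sqrt x+O_{\mathbb P}(x^{-1/4})+o_{\mathbb P}(u^{1/4})\big\}.$$
Finally, $(\chi_n(u)^a-1)W(x)/\sqrt x=O_{\mathbb P}(k^{-3/8}\sqrt{\log k})=O_{\mathbb P}(x^{-1/4})$, and $W(x)/\sqrt x=W_n(u)/\sqrt u$. This proves (i).

For (ii), cut $[J/k,1]$ at the points $u_j=2^jJ/k<1$, $j\ge0$. By part (i) and Lemma 1(i)–(ii), the square of the left-hand side is at most
$$o_{\mathbb P}(1)\sum_ju_j^{1/2}+O_{\mathbb P}(1)\sum_j(ku_j)^{-1/2}=o_{\mathbb P}(1)+O_{\mathbb P}(J^{-1/2}).$$

Part (iii) holds for $W_n$ by the law of the iterated logarithm, and for $Y_{n,a}$ on $[1/k,1]$ by (i). For $u<1/k$, use $X_{n,n}=O_{\mathbb P}(U(n))$ and $U(n)\le U(n/(ku))$. These give $|Y_{n,a}(u)|\le O_{\mathbb P}(1)\sqrt k\,u\,\chi_n(u)^a=O_{\mathbb P}(u^{1/2-\varepsilon})$. ∎

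The last lemma reduces both Studentised errors to
$$T_n(\theta)=\frac1{\|\nu_\theta\|}\int Y_{n,a}\,d\nu_\theta .$$

**Lemma 4.** *(i) We have $\widehat\sigma_n/\sigma_n=1+o_{\mathbb P}(1)$ and $\widehat Z_n=T_n+o_{\mathbb P}(1)$, uniformly over each of the following sets:*

*(a) the $\theta\in\Theta_n$ for which $\nu_\theta$ is carried by $[1/k,1]$; on this set, $T_n=O_{\mathbb P}(\sqrt{\log k})$;*

*(b) $\Theta_n(\eta,K)$ with $\eta>1/2$; on this set, $T_n=O_{\mathbb P}(1)$.*

*(ii) For every $\eta>0$, uniformly over $\Theta_n(\eta,K)$,*
$$\widetilde R_n/R_n=(\widehat R_n/R^\circ_n)\,\{1+o_{\mathbb P}(k^{-1/2})\}.$$

*(iii) We have $\widetilde Z_n=T_n+o_{\mathbb P}(1)$, uniformly over the $\theta\in\Theta_n(\eta,K)$ covered by (a) or (b).*

**Proof of Lemma 4.** By definition,
$$\widehat Z_n=T_n\cdot\frac{\int\varphi^{-p}dg}{\int\varphi^{-p}\chi_n(\varphi)^adg}\cdot\frac{\sigma_n}{\widehat\sigma_n}.$$
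In case (a), the bound on $T_n$ follows from Lemma 2 and from Lemma 3(ii) with $J=1$. On $[1/k,1]$ we have $\chi_n^a=1+O(k^{-3/8})$ and $u^{-a\widehat\gamma_n}=u^{-p}\{1+O_{\mathbb P}(k^{-1/2}\log k)\}$. The last two factors are thus $1+O_{\mathbb P}(k^{-3/8})$.

In case (b), put $\varepsilon=\eta-1/2$. The bound on $T_n$ follows from Lemma 3(iii) and (3). On $(0,1]$, both $u^{-p}|\chi_n(u)^a-1|$ and $|u^{-a\widehat\gamma_n}-u^{-p}|$ are $O_{\mathbb P}(k^{-1/2})u^{-p-\varepsilon}$. By the triangle inequality for $\|\cdot\|$, replacing $\gamma$ with $\widehat\gamma_n$ changes $\|\nu_\theta\|$ by at most
$$\int|\varphi^{-a\widehat\gamma_n}-\varphi^{-p}|\,\varphi^{-1/2}dg=O_{\mathbb P}(k^{-1/2}).$$
In view of (3), the last two factors are $1+O_{\mathbb P}(k^{-1/2})$. This proves (i).

For (ii), let $f(s)$ be any of $s^{-x}$, $s^{-x}\log(1/s)$ and $s^{-p}h(s)$, where $x\ge0$ and $|x-p|\le\eta/4$. These functions are bounded by $Cs^{-p-\eta/2}$, and are uniformly Lipschitz on each interval $[\varepsilon,1]$. The integrals $\int f\,dg$ and $\int f(\varphi)\,dg$ are therefore at most $CK$, and
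$$\Big|\int f(\varphi)\,dg-\int f\,dg\Big|\le2CK\varepsilon^{\eta/2}+C_\varepsilon\overline m/k .$$
As $\varepsilon$ is arbitrary, this difference tends to $0$ uniformly. Put
$$H(x)=\log\int s^{-x}dg-\log\int\varphi^{-x}dg .$$
Both integrals are at least $1$, so $H'\to0$ uniformly. Hence $H(a\widehat\gamma_n)=H(p)+o_{\mathbb P}(k^{-1/2})$. By (7),
$$\log\frac{R_n}{R_n^\circ}=H(p)+aA(n/k)\Big\{\frac{\int s^{-p}h\,dg}{\int s^{-p}dg}-\frac{\int\varphi^{-p}h(\varphi)\,dg}{\int\varphi^{-p}dg}+o(1)\Big\}=H(p)+o(k^{-1/2}).$$
Since $\widetilde R_n=\widehat R_ne^{H(a\widehat\gamma_n)}$, this proves (ii).

Part (iii) follows from (i), (ii) and the bound $\sigma_n\ge p/\sqrt k$ implied by (3). ∎

## Appendix B: Proofs of the main results

Below, $\Delta_u$ denotes the unit mass at $u$.

**Proof of Theorem 1.** Suppose that $m\to\infty$. Every $\nu_\theta$ is carried by $[m/k,1]$, so Lemma 3(ii) gives
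$$\sup_{\Theta_n}|T_n-G_n|\le\sup_aN_{[m/k,1]}(|Y_{n,a}-W_n|)\xrightarrow{\mathbb P}0 .$$
Lemma 4 then yields (i), and also (ii) in this case.

Suppose instead that $\eta>1/2$, and take $0<\varepsilon<\eta-1/2$. Split the integral defining $T_n-G_n$ at $k^{-1/2}$. By (3) and Lemma 3(ii)–(iii), uniformly over $\Theta_n(\eta,K)$,
$$|T_n-G_n|\le N_{[k^{-1/2},1]}(|Y_{n,a}-W_n|)+O_{\mathbb P}(1)\,K\,k^{-(\eta-1/2-\varepsilon)/2}=o_{\mathbb P}(1).$$
Lemma 4 completes the proof of (ii).

For (iii), pass to a subsequence along which $m\le J$ for a fixed integer $J\ge1$. Fix $a$, winsorise with trimming number $m$, and take
$$dg=(1-\epsilon_n)\Delta_1+\epsilon_n\Delta_{J/k},\qquad\epsilon_n=(K-1)(J/k)^{p+1/2}.$$
Since $\eta\le1/2$, this defines an element $\theta_n$ of $\Theta_n(\eta,K)$ for large $n$. We have $\|\nu_{\theta_n}\|^2\to1+(K-1)^2$. By Lemmas 3 and 4,
$$\sqrt{1+(K-1)^2}\ \widetilde Z_n(\theta_n)-W_n(1)\xrightarrow{\mathbb P}\frac{(K-1)\sqrt J}{p}\Big\{\Big(\frac J{\Gamma_{J+1}}\Big)^p-1\Big\}.$$
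Suppose that $\widetilde Z_n(\theta_n)$ converged to $\mathcal N(0,1)$. Passing to a jointly convergent subsequence, the limit above would be distributed as a difference of two variables with Gaussian margins. It would then have finite moments of all orders. But its absolute moment of order $(J+1)/p$ is infinite. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 1(ii) with $K$ large. For (ii), Theorem 1(ii) and Lemma 4(i) show that the $j$th coordinate equals $\sqrt k\,\sigma_n(\theta_{j,n})\{G_n(\theta_{j,n})+o_{\mathbb P}(1)\}$. With $p_j=a_j\gamma$, the Gaussian terms have covariances
$$\frac{p_ip_j}{\int\varphi_n^{-p_i}dg_i\int\varphi_n^{-p_j}dg_j}\iint\frac{\varphi_n(s)^{-p_i}\varphi_n(t)^{-p_j}}{\max(\varphi_n(s),\varphi_n(t))}\,dg_i(s)\,dg_j(t).$$
Since $s\le\varphi_n(s)\to s$, each integrand converges pointwise and is bounded above by its limit. By Fatou's lemma, the covariances converge to $V_{i,j}$, whether finite or not. If the diagonal entries are finite, so are the others, by the Cauchy–Schwarz inequality. Both assertions follow. ∎

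**Proof of Theorem 2.** Since $m\ge1$, Lemma 4 allows us to replace $\widetilde Z_n$ with $T_n$. Part (iii) then follows from Lemma 4(i)(b). For the other parts, put $b=Lm/k=Le^{-L}$. Then $b\to0$ and $kb\to\infty$, so Lemma 3(ii) gives
$$\sup_aN_{[b,1]}(|Y_{n,a}-W_n|)\xrightarrow{\mathbb P}0. \tag{9}$$

*A general lower bound.* Fix $a$ and a continuous scheme $\varphi$ with trimming number $m$. For $u\in[b,1]$, let $s(u)$ be the largest solution of $\varphi(s)=u$. Then $s(1)=1$, and $s(u)\ge u-m/k\ge u/2$ for large $n$. Given a finite measure $\nu^*$ on $[b,1]$, set
$$D=1+\frac{2^{p+\eta}}{K-1}\int u^{1-\eta}d\nu^*,\qquad\nu=\nu^*+D\Delta_1 .$$
Let $dg$ be the image of $u^{p+1}d\nu(u)$ under $s(\cdot)$, normalised to have mass $1$. The normalising constant is at least $D$, so
$$\int s^{-p-\eta}dg\le\frac{D+2^{p+\eta}\int u^{1-\eta}d\nu^*}{D}\le K .$$
Thus $\theta=(g,a,\varphi)$ belongs to $\Theta_n(\eta,K)$, and $\nu_\theta$ is proportional to $\nu$. By (9),
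$$S_n^\pm\ge\pm\frac{\int W_n\,d\nu}{\|\nu\|}-o_{\mathbb P}(1). \tag{10}$$
The error term does not depend on $\nu^*$, which may therefore be random. Only $g$ varies in this construction. The lower bounds below thus also apply to suprema over $g$ alone, which gives the last sentence of the theorem.

*Proof of (i).* Put $Q^\pm=N_{[b,1]}(\pm W_n)^2$. We have $\sqrt{\log(1/b)/2}=\sqrt{L/2}+o(1)$. By Lemma 2, $Q^\pm/L\to1/2$ in probability, and it suffices to prove that
$$S_n^\pm=\sqrt{Q^\pm}+o_{\mathbb P}(1).$$
We treat the plus sign; the argument for the minus sign is the same.

By Lemmas 2 and 3(ii), $N_{[m/k,b]}(Y_{n,a})^2=O_{\mathbb P}(\log L)$. Lemma 1(i) and (9) then give
$$N_{[m/k,1]}(Y_{n,a})^2\le\big(\sqrt{Q^+}+o_{\mathbb P}(1)\big)^2+O_{\mathbb P}(\log L).$$
Since $\log L=o(\sqrt L)$, it follows that $S_n^+\le\sqrt{Q^+}+o_{\mathbb P}(1)$.

For the reverse inequality, take the measure $\nu^*$ of Lemma 1(iii) for $f=W_n$ on $[b,1]$. Choose $0<\varepsilon<1/2-\eta$, and put $\omega=\sup_{0<u\le1}u^{\varepsilon-1/2}|W_n(u)|=O_{\mathbb P}(1)$. Whenever $W_n(t^*(\lambda))>\lambda t^*(\lambda)$, we have $t^*(\lambda)^{1/2+\varepsilon}\le\omega/\lambda$. Hence
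$$\int u\,d\nu^*\le\int u^{1-\eta}d\nu^*\le\int_0^\infty\min\Big\{1,(\omega/\lambda)^{(1-\eta)/(1/2+\varepsilon)}\Big\}d\lambda=O_{\mathbb P}(1),$$
because the exponent exceeds $1$. Thus $D=O_{\mathbb P}(1)$, and
$$\int W_n\,d\nu=Q^++DW_n(1)=Q^++O_{\mathbb P}(1),$$
$$\|\nu\|^2=Q^++2D\int u\,d\nu^*+D^2=Q^++O_{\mathbb P}(1).$$
Now (10) gives $S_n^+\ge\sqrt{Q^+}-o_{\mathbb P}(1)$.

*Proof of (ii).* The theorem of Darling and Erdős (1956), in its Brownian form, implies that
$$\frac1{\sqrt{2\log\log r}}\sup_{1\le t\le r}\frac{\pm W(t)}{\sqrt t}\xrightarrow{\mathbb P}1\qquad(r\to\infty).$$
By (3) and Lemma 3(i),
$$|T_n|\le K\sup_{m/k\le u\le1}\frac{|Y_{n,a}(u)|}{\sqrt u}=K\sqrt{2\log L}\,(1+o_{\mathbb P}(1)).$$
Conversely, let $u^*$ maximise $\pm W_n(u)/\sqrt u$ on $[b,1]$, and take $\nu^*=\Delta_{u^*}/\sqrt{u^*}$. Then $D$ is a constant and $\|\nu\|\le1+D$. By (10), $S_n^\pm\ge(1+D)^{-1}\sqrt{2\log L}\,(1+o_{\mathbb P}(1))$. ∎

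**Proof of Corollary 2.** By (3) and $m\ge1$,
$$\sigma_n\le pKk^{-1/2}(k/m)^{1/2-\eta}\le pKe^{-\eta L}.$$
With Lemma 4(i), this proves the first assertion. When $c_n\sup\widehat\sigma_n<1$, the coverage event is $\{\max(S_n^+,S_n^-)\le c_n\}$. Its probability tends to $1-\alpha$ by Theorem 2(i). ∎

**Proof of Theorem 3.** As $\rho<0$, inequality (6) gives $\chi_n=1+O(k^{-1/2})$ on all of $(0,1]$. Hence $R_{g,\delta_n}(X^a)=d_n^pR_n(\theta)\{1+O(k^{-1/2})\}$, and
$$\frac{\widetilde R_n^W(\theta)}{R_{g,\delta_n}(X^a)}=\frac{\widetilde R_n(\theta)}{R_n(\theta)}\Big\{1+a(\widehat\gamma_n-\gamma)\log d_n+o_{\mathbb P}\Big(\frac{\log d_n}{\sqrt k}\Big)\Big\}.$$
By Lemma 4(ii), the convergence in the theorem is therefore equivalent to
$$\sup_{\Theta_n(\eta,K)}\sqrt k\,\big|\widehat R_n/R_n^\circ-1\big|=o_{\mathbb P}(\log d_n). \tag{11}$$

Since $R_n^\circ\ge U(n/k)^a$, the bounds (3) give
$$\sqrt k\,\big|\widehat R_n/R_n^\circ-1\big|\le p\int|Y_{n,a}|\,d\nu_\theta\le pK\sup_{m/k\le u\le1}u^{\eta-1}|Y_{n,a}(u)| .$$
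As $\eta<1/2$, the variable $\sup_{t\ge1}t^{\eta-1}|W(t)|$ is almost surely finite. By Brownian scaling and Lemma 3(i), the right-hand side is $O_{\mathbb P}((k/m)^{1/2-\eta})$. This proves sufficiency.

For necessity, fix $a$, winsorise with trimming number $m$, and take
$$dg=(1-\epsilon_n)\Delta_1+\epsilon_n\Delta_{m/k},\qquad\epsilon_n=(K-1)(m/k)^{p+\eta}.$$
For large $n$ this defines an element of $\Theta_n(\eta,K)$, with $R_n^\circ\sim U(n/k)^a$. For this element,
$$\sqrt k\,\big(\widehat R_n/R_n^\circ-1\big)=p(K-1)(1+o(1))\Big(\frac km\Big)^{1/2-\eta}\,\frac{Y_{n,a}(m/k)}{\sqrt{m/k}}+O_{\mathbb P}(1).$$
Every subsequence has a further subsequence along which either $m\to\infty$, or $m$ converges with $\lfloor m\rfloor$ constant. By Lemma 3(i) in the first case and Lemma 3(iv) in the second, the last fraction converges in distribution to a variable without atoms. Hence (11) forces $(k/m)^{1/2-\eta}=o(\log d_n)$. ∎
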